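\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Second-Order Asymptotics of the Age of the Stalest Stream in Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source samples $m$ update streams at will and multicasts them to $n$ nodes over links with i.i.d.\ shifted exponential delays of rate $\lambda$. Every node needs all streams, so we measure the time-average age of its stalest stream. With uncoded packets, the minimum age over all causal policies is $(1+o(1))\frac{m}{\lambda}\log\min(m,n)$ as $m$ and $n$ grow. Coding across the streams removes the logarithm. Earliest $k$ transmission of random linear combinations achieves
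\[
\frac1C\Big(m+\frac32(1-p)^{1/3}m^{2/3}\Big)+o(m^{2/3}),
\]
where $C$ is the largest per-node packet rate of an earliest $k$ rule and $p=k/n$ attains it. Our main result is that both terms, constants included, are optimal among all zero-error codes, linear or not, and all sampling, idling and stopping rules. We prove this for fixed $n$ when acknowledgments are anonymous and the best $k$ is unique, and for unrestricted acknowledgments when $n\to\infty$ before $m\to\infty$. The converse rests on a sharp inequality between redundancy and delay. The same inequality shows that on a packet erasure channel of capacity $p$ without feedback, the least mean in-order delay at rate $p-\eps$ is $(1+o(1))p(1-p)/(2\eps^2)$ as $\eps\to0$.
\end{abstract}

\section{Introduction}
The age of information at a receiver is $t-u(t)$, where $u(t)$ is the generation time of the newest update that the receiver holds at time $t$ \cite{Kaul}. A receiver often combines several streams, such as the readings of all sensors of a vehicle, into one picture. That picture is only as fresh as its oldest part. The maximum age over the streams is one of the penalties treated in \cite{Sun}, and it is related to coupon collecting in \cite{Rao}.

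A basic question for multicast is how the age grows with the size of the network. Zhong, Soljanin and Yates \cite{Zhong} keep the age of one stream bounded in the number of nodes $n$ by ending each transmission after the earliest $k$ acknowledgments. Buyukates, Soysal and Ulukus carry this over to multihop networks \cite{Multihop} and to two streams that share a network \cite{Source}. Reference \cite{Source} is our starting point. It draws the stream of each packet at random and optimizes one threshold per stream. It does not ask how well an arbitrary policy can do, or how the age grows with the number of streams.

Work on scheduling many streams, such as \cite{Kadota,Akar}, sends one update per packet. Coding for age is studied for one multicast stream in \cite{Yates}, and for two-user broadcast with particular classes of codes in \cite{Chen,Feng}. The closest results on delay concern in-order delivery over erasure channels. Joshi, Kochman and Wornell \cite{Joshi} find the best delay exponent without feedback within the class of full-rank linear codes. Karzand et al.\ \cite{Karzand} analyze the in-order delay of a capacity-achieving linear code. Our achievability scheme uses a code of this known kind. To our knowledge, no earlier converse gives the exact constant in the mean in-order delay near capacity for arbitrary codes.

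In this paper, we take the network of \cite{Source} with $m$ streams, at-will generation and a common delay distribution, and we minimize the average age of the stalest stream. Without coding, the minimum has order $m\log\min(m,n)$, even with full feedback (Theorem~\ref{thm:uncoded}). With coding, an age linear in $m$ is achievable uniformly in $n$ (Theorem~\ref{thm:ach}). The main result, Theorem~\ref{thm:main}, gives the first two terms of the minimum age over all zero-error codes with their exact constants. It covers a fixed $n$ when the source does not see who sent each acknowledgment and the best threshold is unique. It also covers all causal policies when $n\to\infty$ first. Corollary~\ref{cor:delay} is the corresponding sharp result for in-order delay.

\section{System Model and Age Metric}
A source may sample any of $m$ streams at any time. Each sample is an \emph{update}, made of a time-stamp and a payload. Payloads are independent and uniform on an arbitrary finite field $\F$. The source sends one packet at a time to $n$ nodes, and a packet carries one element of $\F$. Link delays are i.i.d.\ over nodes and packets, with distribution $F(x)=1-e^{-\lambda(x-c)}$ for $x\ge c$, where $\lambda,c>0$ are fixed. A node acknowledges a packet as soon as it arrives. The source may terminate a packet at any time, and the nodes that have not received it then lose it.

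A \emph{policy} decides when to sample, when to start and terminate packets, and which function of the payloads sampled so far each packet carries. These decisions may use past acknowledgments and independent randomness, but not the payload values. Finitely many are made in any bounded time. The nodes know the time-stamps and the encoding functions. A node has \emph{decoded} an update once its payload is a function of the packets that the node has received. A policy is \emph{uncoded} if every packet carries the payload of a single update. It is \emph{anonymous} if it uses the times of the acknowledgments but not the identities of their senders. The earliest $k$ schemes of \cite{Zhong,Source} are uncoded and anonymous.

Let $u_{s,i}(t)$ be the latest time-stamp of stream $s$ that node $i$ has decoded by time $t$, or $0$ if there is none. The age of the stalest stream and its average are
\begin{align}
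\Delta_i(t)=\max_{1\le s\le m}\big(t-u_{s,i}(t)\big),\qquad
\Delta=\limsup_{T\to\infty}\frac1{nT}\sum_{i=1}^nE\int_0^T\Delta_i(t)\,dt .
\end{align}
We write $\Delta^*_{m,n}$, $\Delta^{\rm a}_{m,n}$ and $\Delta^{\rm u}_{m,n}$ for the infimum of $\Delta$ over all policies, anonymous policies and uncoded policies, respectively.

Let $X_{k:n}$ be the $k$th smallest of $n$ link delays. Its mean is
\begin{align}
y_k=c+\frac1\lambda\sum_{i=0}^{k-1}\frac1{n-i},
\end{align}
and we set $y_0=c$. Since $X_{k:n}-c$ is a sum of independent exponentials, $E[X_{k:n}^2]\le2y_k^2$. Under the earliest $k$ rule a node receives packets at rate $k/(ny_k)$. With $\delta(x)=c-\frac1\lambda\log(1-x)$, define
\begin{align}
C_n=\max_{1\le k\le n}\frac{k}{ny_k},\qquad C_\infty=\max_{0\le x<1}\frac{x}{\delta(x)} . \label{eq:C}
\end{align}
Let $k_n$ be the largest maximizer in $C_n$, and let $p_n=k_n/n$. For each $n$, the maximizer is unique except at finitely many values of $\lambda c$. Since $\delta$ is strictly convex, $C_\infty$ has a unique maximizer $p_\infty\in(0,1)$. Comparing the sum in $y_k$ with an integral gives $C_n\to C_\infty$ and $p_n\to p_\infty$.

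Logarithms are natural. For a probability $p$ we write $q=1-p$ and $\sigma^2=pq$.

\section{Age Analysis}
\subsection{Uncoded Updates}
Without coding, a node has to collect one packet of every stream. The following theorem shows that no use of feedback avoids the resulting logarithm.

\begin{theorem}\label{thm:uncoded}
As $\min(m,n)\to\infty$,
\begin{align}
\Delta^{\rm u}_{m,n}=(1+o(1))\frac m\lambda\log\min(m,n).
\end{align}
\end{theorem}
\begin{Proof}
For the upper bound, send fresh updates of the streams in round robin order. If $n\le m$, wait for all nodes each time. The age is then at most
\begin{align}
my_n+\frac{E[X_{n:n}^2]}{2y_n}\le(m+1)y_n . \label{eq:waitall}
\end{align}
If $n>m$, end each packet after time $\tau=c+\frac1\lambda\log(m\log m)$. A node misses a packet with probability $1/(m\log m)$. The number of past rounds that it needs to cover all streams has mean at most $1+\sum_{l\ge1}m(m\log m)^{-l}=1+o(1)$. Hence the age is at most $(1+o(1))m\tau$.

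For the lower bound, fix $t>x>0$. Give stream $s$ a clock that runs while one of its packets, started at or after $t-x$, has been in service for longer than $c$. By memorylessness, we can realize the delays so that node $i$ first receives such a packet when this clock reads $E_{s,i}$, where the $E_{s,i}$ are i.i.d.\ exponential with rate $\lambda$. At time $t$ the clocks add up to at most $x$. If $r$ given nodes all have $\Delta_i(t)\le x$, then $\sum_s\max_iE_{s,i}\le x$, where the maximum is over these nodes. Since $E[e^{-\lambda\max_iE_{s,i}}]=1/(r+1)$, this has probability at most $e^{\lambda(x-x_0)}$ with $x_0=\frac m\lambda\log(r+1)$.

Let $J$ be the number of nodes with $\Delta_i(t)\le x$. We have $\big((J-r)^+/n\big)^r\le\binom Jr/\binom nr$, so Jensen's inequality gives $E[J]/n\le r/n+e^{\lambda(x-x_0)/r}$. Integrating $1-E[J]/n$ over $0<x<x_0$, we find for $t>x_0$ that
\[
\frac1n\sum_iE[\Delta_i(t)]\ge\Big(1-\frac rn\Big)\frac m\lambda\log(r+1)-\frac r\lambda .
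\]
Take $r=\lfloor\nu/\log\nu\rfloor$ with $\nu=\min(m,n)$.
\end{Proof}

\subsection{Coded Updates}
The scheme and the converse both use the following random walk. Let $p\in(0,1)$ and $0<\eps<p/2$. Let $B_t$, $t\in\mathbb Z$, be i.i.d.\ Bernoulli$(p)$, and put $\xi_t=B_t-p$. Define the stationary processes
\begin{align}
Q_t=\max_{y\ge0}\sum_{i=t-y+1}^t(p-\eps-B_i),\qquad a_t=\min\{y\ge0:Q_{t-y}=0\},\qquad \Psi_t=Q_t+\eps a_t .
\end{align}
Then $Q_t=(Q_{t-1}-\eps-\xi_t)^+$. The last $a_t$ bits form the current excursion of $Q$ from zero, and $\Psi_t=-\sum_{i=t-a_t+1}^t\xi_i$. Also $Q_t\le a_t$, and $\Pr[a_t=y]\le e^{-2\eps^2y}$ by Hoeffding's inequality. Thus each moment of these variables is bounded by a polynomial in $1/\eps$. Put $\Gamma_t=Q_t\Psi_t\ge0$, and define $e_t$ by
\begin{align}
\Gamma_t=(Q_{t-1}-\eps-\xi_t)(\Psi_{t-1}-\xi_t)+e_t . \label{eq:Gamma}
\end{align}
In this subsection and the next, implied constants depend only on $p$, and are uniform for $p$ in a compact subset of $(0,1)$.

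\begin{lemma}\label{lem:moments}
We have $E|e_t|=O(\eps)$ and
\[
E[Q_t]=\frac{\sigma^2}{2\eps}+O(1),\quad E[\Psi_t]=\frac{\sigma^2}{\eps}+O(1),\quad E[a_t]=\frac{\sigma^2}{2\eps^2}+O(\eps^{-1}),\quad E[\Gamma_t]=\frac{\sigma^4}{\eps^2}+O(\eps^{-1}).
\]
\end{lemma}
\begin{Proof}
We use the moment method of Kingman \cite{Kingman}. Write $Q'=Q_{t-1}-\eps-\xi_t$ and $\Psi'=\Psi_{t-1}-\xi_t$. If $Q_t>0$, then $(Q_t,\Psi_t)=(Q',\Psi')$. If $Q_t=0$, then $\Psi_t=0$, $|Q'|\le1$ and $|\Psi'|\le1+\eps(a_{t-1}+1)$.

The difference $Q_t-Q'$ is nonnegative, has mean $\eps$, and is at least $q$ when $Q_{t-1}=0$ and $B_t=1$. Hence $\Pr[Q_t=0]\le\eps/\sigma^2$. Stationarity of $a_t$ gives $E[(a_{t-1}+1)\mathbf 1\{Q_t=0\}]=1$. Therefore, replacing $(Q_t,\Psi_t)$ by $(Q',\Psi')$ changes each of $Q_t^2$, $Q_t\Psi_t$ and $Q_t^2\Psi_t$ by $O(\eps)$ in mean absolute value. In particular $E|e_t|=O(\eps)$. Stationarity of these three quantities gives
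\[
2\eps E[Q_t]=\sigma^2+O(\eps),\qquad \eps E[\Psi_t]=\sigma^2+O(\eps),\qquad 2\eps E[\Gamma_t]=\sigma^2E[\Psi_t]+2\sigma^2E[Q_t]+O(1).
\]
Finally, $a_t=(\Psi_t-Q_t)/\eps$.
\end{Proof}

Suppose that $\lfloor\rho j\rfloor$ updates have been sampled by the start of packet $j$, for $j\ge1$, and that a node receives packet $j$ when $B_j=1$. Its \emph{in-order delay} $\ell_j$ is the least $\ell\in\{0,\dots,j\}$ such that, after packet $j$, it has decoded the first $\lfloor\rho(j-\ell)\rfloor$ updates. In the \emph{random linear code}, each packet is a linear combination of all payloads sampled so far, with independent uniform coefficients.

\begin{lemma}\label{lem:code}
For $\rho=p-\eps$, the random linear code satisfies $E[\ell_j]\le\frac{\sigma^2}{2\eps^2}+O\big(\eps^{-3/2}\log\frac1\eps\big)$ for all $j$.
\end{lemma}
\begin{Proof}
Form the walk with $\eps-\eps^{3/2}$ in place of $\eps$. Condition on the bits $B_t$, and let $\theta=j-a_j$. If $\theta\le0$, then $\ell_j\le a_j$. Otherwise $\ell_j\le a_j+\ell_\theta$, and for every $y\le\theta$ the node received at least $(\rho+\eps^{3/2})y$ of the $y$ packets ending with packet $\theta$.

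If $\ell_\theta>x$, the combinations received through packet $\theta$ all vanish on some vector whose first nonzero coordinate was sampled at packet $\theta-y+1$, for some $y>x$. For given $y$ there are at most $|\F|^{\rho y+1}$ such vectors. Each of the last $y$ combinations vanishes on a given one independently with probability $1/|\F|$. So this value of $y$ occurs with probability at most $\min\{1,|\F|^{1-\eps^{3/2}y}\}\le2^{1-\eps^{3/2}y}$. The conditional mean of $\ell_\theta$ is thus at most
\[
\sum_{x\ge0}\min\Big\{1,\sum_{y>x}2^{1-\eps^{3/2}y}\Big\}=O\Big(\eps^{-3/2}\log\frac1\eps\Big).
\]
Lemma~\ref{lem:moments} gives $E[a_j]=\sigma^2/(2\eps^2)+O(\eps^{-3/2})$.
\end{Proof}

In the following theorem, we combine this code with round robin sampling and the earliest $k_n$ rule.

\begin{theorem}\label{thm:ach}
As $m\to\infty$, uniformly in $n$,
\begin{align}
\Delta^*_{m,n}\le\Delta^{\rm a}_{m,n}\le\frac1{C_n}\Big(m+\frac32(1-p_n)^{1/3}m^{2/3}\Big)+O(\sqrt m\log m). \label{eq:ach}
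\end{align}
\end{theorem}
\begin{Proof}
If $p_n=1$, use (\ref{eq:waitall}). The other values of $p_n$ lie in a compact subset of $(0,1)$. Put $p=p_n$, $y=y_{k_n}=p/C_n$, $\eps=p(q/m)^{1/3}$ and $\rho=p-\eps$. Send the random linear code without idling, end each packet after $k_n$ acknowledgments, and take the updates from the streams in round robin order. The $u$th update is sampled at the start of packet $\lceil u/\rho\rceil$.

The ranks of i.i.d.\ delays are independent of their order statistics. Hence the reception indicators of a node are i.i.d.\ Bernoulli$(p)$ and independent of the packet durations. Any $m$ consecutive updates cover all streams. At the end of packet $j$, the age is therefore at most the total duration of the last $\lfloor\ell_j+m/\rho\rfloor+1$ packets. The expected area under the age during packet $j+1$ is at most $y^2(E[\ell_j]+m/\rho+2)$. For any $\beta>0$, more than $(1+\beta)T/y$ packets start by time $T$ only with exponentially small probability. By Lemma~\ref{lem:code},
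\[
C_n\Delta\le\frac{mp}{p-\eps}+\frac{p\sigma^2}{2\eps^2}+O(\sqrt m\log m)=m+q^{1/3}m^{2/3}+\frac12q^{1/3}m^{2/3}+O(\sqrt m\log m).
\]
\end{Proof}

We note that two thirds of the second term in (\ref{eq:ach}) come from sampling below capacity, and one third comes from decoding delay. The threshold $k_n$ maximizes the packet rate, and it differs in general from the single stream optimum of \cite{Zhong}.

\subsection{Redundancy and Delay of Arbitrary Codes}
Fix any code. Let $U_v$ be the payload of update $v$ and $V_j$ the content of packet $j$. Suppose that a node receives packet $j$ when $B_j=1$, where the $B_j$ are independent with means $p_j$. (In this notation the subscript is a packet index.) Let $Y_j=(V_i:i\le j,\ B_i=1)$. Entropies $H$ have base $|\F|$ and are taken over the payloads only. They are thus functions of the reception pattern $(B_j)$, and $E$ averages over the pattern.

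Divide the packets into \emph{windows} of $L$ consecutive packets. For $j$ in the window $W=\{j_0+1,\dots,j_0+L\}$, define
\begin{align}
w_j=B_j\big(1-H(V_j|Y_{j-1})\big),\qquad G_j=\sum_{i=j_0+1}^jH(V_i|Y_j),\qquad d_W=\sum_{i\in W}|p_i-p| .
\end{align}
Here $w_j$ is the redundant part of a received packet, and $G_j$ measures how many recent packets the node cannot yet reconstruct. We show that the two cannot both be small. We first need a monotonicity property, which is proved by a coupling in the spirit of Efron \cite{Efron}.

\begin{lemma}\label{lem:ballot}
Let $\rho\le1$. Condition $r$ i.i.d.\ Bernoulli$(p)$ bits on the event that, for every $y\le r$, at least $\rho y$ of the first $y$ bits are ones. The conditional law is stochastically increasing in $p$ for the coordinatewise order.
\end{lemma}
\begin{Proof}
Let $c_k$ be the number of admissible words with $k$ ones, and let $\mu_k$ be the uniform law on them. We show by induction on $r$ that $(c_k)$ is log-concave with an interval as its support, and that $\mu_{k+1}$ dominates $\mu_k$ whenever both are defined. This is trivial for $r=0$.

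Append an unconstrained bit. The new counts $c_k+c_{k-1}$ are log-concave. Given $k$ ones in total, the last bit is a one with probability $c_{k-1}/(c_k+c_{k-1})$, which is nondecreasing in $k$. So we can couple the last bits monotonically for the totals $k$ and $k+1$. If they agree, couple the prefixes by the induction hypothesis. If they differ, both prefixes have law $\mu_k$, and we take them equal. The new constraint only deletes the smallest values of $k$, so the induction is complete.

The conditional law is the mixture of the $\mu_k$ with weights proportional to $c_k(p/q)^k$. These weights are stochastically increasing in $p$.
\end{Proof}

\begin{lemma}\label{lem:key}
Let $p\in(0,1)$, $0<\eps<p/2$ and $L\ge\eps^{-2}$. For every code and every window $W$,
\begin{align}
\frac1L\sum_{j\in W}\Big(\frac{E[G_j]}q+(1+O(\eps))\frac{\sigma^2}{\eps^3}E[w_j]\Big)\ge\frac{3\sigma^2}{2\eps^2}-O\Big(d_W+\Big(\sqrt L+\frac1{\eps^3\sqrt L}\Big)\log L\Big). \label{eq:key}
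\end{align}
\end{lemma}
\begin{Proof}
Number the packets of the window $1,\dots,L$. For a function of bits, let $\partial_i$ denote its change when bit $i$ goes from $0$ to $1$.

\emph{Step 1: Equal reception probabilities.} Generate $B_i$ from i.i.d.\ Bernoulli$(p)$ bits $B_i'$ by overwriting $B_i'$, independently, with a suitable probability $\eta_i\le|p_i-p|/\sigma^2$. The bit is overwritten by $1$ if $p_i>p$ and by $0$ otherwise. For $0\le t\le L$, put
\[
w_t'=E[w_t|B_1',\dots,B_t']\ge0\quad(t\ge1),\qquad f_t=\sum_{i=1}^t(B_i'-w_i'),\qquad D_t=\sum_{i=1}^tE[\partial_if_t].
\]
Let $h_{i,t}\in[0,1]$ be the entropy of $V_i$ given all other packets received through packet $t$. It does not depend on $B_i$. By the chain rule, $\sum_{i=1}^t(B_i-w_i)=H(Y_t|Y_0)$, and switching $B_i$ on increases this by $h_{i,t}$. This is the identity behind the area theorem \cite{Ashikhmin}. It follows that
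\[
\partial_if_t=\eta_i+(1-\eta_i)E[h_{i,t}|B']\in[0,1].
\]
Since $E[H(V_i|Y_t)]=(1-p_i)E[h_{i,t}]$, we obtain
\begin{align}
0\le D_t\le E[G_t]/q+O(d_W). \label{eq:DG}
\end{align}
Extend $B'$ to all integer times and form $\xi_t,Q_t,a_t,\Psi_t,\Gamma_t,e_t$ from it. This walk is an auxiliary object and is unrelated to the code. Put $Z_t=E[f_t]-f_t$.

\emph{Step 2: A correlation inequality.} We claim that
\begin{align}
\sigma^2D_t\ge E[\Psi_tZ_t]. \label{eq:corr}
\end{align}
Keep $\rho=p-\eps$ in the definition of the walk, keep the function $f_t$, and let the bits have mean $p'\ge p$. Let $\omega$ be the word formed by the last $a_t$ bits. It equals a given feasible word of length $a$ exactly when the last $a$ bits spell that word and $Q_{t-a}=0$. This has two consequences.

First, the probability of each word is its Bernoulli$(p')$ probability times a factor that is the same for all words. So the likelihood ratio of $\omega$ is $\Lambda/E_p[\Lambda]$, where $\Lambda$ is the product of the likelihood ratios of its bits.

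Second, given $\omega$, the earlier bits read backwards have the law in Lemma~\ref{lem:ballot} with $r=\infty$. The conditioning event has positive probability, so the lemma passes to this limit. Since $f_t$ is increasing, $E_{p'}[f_t|\omega]\ge E_p[f_t|\omega]$. Therefore
\[
E_{p'}[f_t]\ge E_p[f_t\Lambda]/E_p[\Lambda],
\]
with equality at $p'=p$. Take right derivatives at $p$, which the exponential tail of $a_t$ permits. The left side has derivative $D_t$. The derivative of $\Lambda$ is $-\Psi_t/\sigma^2$, so the right side has derivative $-{\rm Cov}(f_t,\Psi_t)/\sigma^2$. This proves (\ref{eq:corr}).

\emph{Step 3: Summation by parts.} We have $Z_t-Z_{t-1}=w_t'-E[w_t]-\xi_t$. By (\ref{eq:Gamma}), the conditional mean of $\Gamma_t-\Gamma_{t-1}-e_t$ given the past is $\sigma^2-\eps\Psi_{t-1}$. By (\ref{eq:Gamma}) and Lemma~\ref{lem:moments},
\[
-E[\Gamma_t\xi_t]=\sigma^2E[Q_{t-1}+\Psi_{t-1}]+O(1)=\frac{3\sigma^4}{2\eps}+O(1).
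\]
Using $E[Z_{t-1}]=0$ and $\Gamma_tw_t'\ge0$, we get
\begin{align}
E[\Gamma_tZ_t]-E[\Gamma_{t-1}Z_{t-1}]&=E[(\Gamma_t-\Gamma_{t-1})Z_{t-1}]+E[\Gamma_t(Z_t-Z_{t-1})]\nonumber\\
&\ge-\eps E[\Psi_{t-1}Z_{t-1}]+E[e_tZ_{t-1}]-E[\Gamma_t]E[w_t]+\frac{3\sigma^4}{2\eps}-O(1). \label{eq:parts}
\end{align}
We have $|Z_t|\le L$. Since each bit changes $f_t$ by at most $1$, the bounded differences inequality \cite{McDiarmid} gives $\Pr[|Z_t|>\sqrt L\log L]\le2e^{-2\log^2L}$. The second moments of $e_t$ and $\Gamma_t$ are polynomially bounded in $L$. Hence Lemma~\ref{lem:moments} gives
\[
E|e_tZ_{t-1}|=O(\eps\sqrt L\log L),\qquad E|\Gamma_LZ_L|=O(\eps^{-2}\sqrt L\log L).
\]
Sum (\ref{eq:parts}) over $t=1,\dots,L$, noting that $Z_0=0$. Apply (\ref{eq:corr}) and divide by $\eps\sigma^2L$. The claim follows from (\ref{eq:DG}) and the value of $E[\Gamma_t]$.
\end{Proof}

Lemma~\ref{lem:key} shows that the delay in Lemma~\ref{lem:code} cannot be improved to leading order.

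\begin{corollary}\label{cor:delay}
Suppose that packets are received independently with probability $p\in(0,1)$, that there is no feedback, and that $\lfloor(p-\eps)j\rfloor$ updates are available to packet $j$. As $\eps\to0$, the infimum over all zero-error codes of $\limsup_N\frac1N\sum_{j\le N}E[\ell_j]$ is
\begin{align}
\frac{p(1-p)}{2\eps^2}+O\Big(\eps^{-3/2}\log\frac1\eps\Big).
\end{align}
\end{corollary}
\begin{Proof}
Lemma~\ref{lem:code} gives the upper bound. Consider a code with finite mean delay. If it is random, we apply Lemma~\ref{lem:key} to each realization and average. Since $\ell_{j+1}\le\ell_j+1$, we have $\ell_N^2\le2\sum_{j\le N}\ell_j$, and so $E[\ell_N]=o(N)$. Thus $\sum_{j\le N}E[w_j]=pN-E[H(Y_N)]\le\eps N+o(N)$.

Only erased packets among the last $\min(\ell_j,L)$ contribute to $G_j$. By Doob's maximal inequality, $E[G_j]\le qE[\ell_j]+O(\sqrt L)$. Now average (\ref{eq:key}) over the windows with $L=\lceil\eps^{-3}\rceil$.
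\end{Proof}

\subsection{Optimality over All Codes and Stopping Rules}
Corollary~\ref{cor:delay} does not yet bound the age. A policy may sample the streams unevenly, and it may produce updates that only some nodes ever decode. We first treat these possibilities when the timing is fixed.

Fix $C,\gamma>0$ and $p\in(0,1]$, and let $T=m^2/C$. A \emph{schedule} consists of packet start times $0\le t_1<\dots<t_N<t_{N+1}=T$ with $t_{j+1}-t_j\ge c$, and reception probabilities $p_j$, such that
\begin{align}
C(t_j-t_i)\ge\sum_{l=i}^{j-1}\big(p_l+\gamma(p_l-p)^2\big)-C\sqrt{j-i}\,\log^2m,\qquad1\le i<j\le N+1. \label{eq:schedule}
\end{align}

\begin{lemma}\label{lem:schedule}
Suppose that a node receives the packets of a schedule independently, with probabilities $p_j$. For any fixed sampling times and code, the age $\Delta(t)$ of its stalest stream satisfies
\[
\frac1TE\int_0^T\Delta(t)\,dt\ge\frac1C\Big(m+\frac32q^{1/3}m^{2/3}\Big)-o(m^{2/3}),
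\]
even if packet $j$ is delivered at time $t_j$. The error term depends only on $m,c,C,\gamma$ and $p$.
\end{lemma}
\begin{Proof}
Rescale time so that $C=1$. Then $T=m^2$ and $N=O(T)$. We may assume that the average age is at most $m+2m^{2/3}$. We write $\tO$ to hide powers of $\log m$. We ignore events whose probability is smaller than every power of $1/m$, because all quantities that we average are polynomially bounded.

Deliver packet $j$ at $t_j$, and move every time-stamp forward to the next start time. Neither change increases the age. If the new time-stamp of an update is $t_i$, we call $i$ its \emph{index}. Updates sampled after $t_N$ are discarded. Let $\phi_j$ be the largest $i$ such that, after packet $j$, the node has decoded an update of index at least $i$ from every stream. Set $\phi_j=0$ if there is no such $i$.

\emph{Step 1: Decomposition of the age.} Let $\tau_0$ be the first $t_j$ with $\phi_j\ge1$, or $T$ if there is none. Before $\tau_0$ we have $\Delta(t)=t$. So $\tau_0^2\le2\int_0^T\Delta\,dt$, and $E[\tau_0]=O(m^{3/2})$. Thus a loss of $O(m)$ per unit time or per packet before $\tau_0$ costs only $O(\sqrt m\,T)$ in expectation.

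Let $\phi=\phi_j\ge1$. The node has decoded $m$ payloads that are independent of $Y_{\phi-1}$. Hence
\begin{align}
R_j=H(Y_j|Y_{\phi-1})-m\ge0,\qquad\sum_{i=\phi}^jB_i=m+\sum_{i=\phi}^jw_i+R_j .
\end{align}
By (\ref{eq:schedule}), Hoeffding's inequality and the spacing of the packets,
\begin{align}
t_j-t_i\ge\sum_{l=i}^jB_l-\tO\big(\sqrt{t_j-t_i}\big),\qquad 1\le i<j\le N. \label{eq:time}
\end{align}
For $t_j\le t<t_{j+1}$ and $t\ge\tau_0$, it follows that
\begin{align}
\Delta(t)\ge m+\sum_{i=\phi_j}^jw_i+R_j-\tO\big(\sqrt{\Delta(t)}\big). \label{eq:decomp}
\end{align}
By Jensen's inequality, the last term has average $\tO(\sqrt m)$. This proves the lemma for $p=1$, and we now take $p<1$. It also shows that $\Delta(t)\ge m-\tO(\sqrt m)$ after $\tau_0$. Therefore $A=\int_0^T(\Delta(t)-m)^+dt$ satisfies $E[A]=O(m^{2/3}T)$.

\emph{Step 2: The set of decoded updates is almost deterministic.} Put $\eta=m^{-1/6}$. Order the updates of each stream by time-stamp, breaking ties in a fixed way. Call an update \emph{effective} if, at the moment it is decoded, it is the last decoded update of its stream in this order. Let $\pi_v$ be the probability that update $v$ is decoded by time $T$.

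The $K_s$ effective updates of stream $s$ cut $[0,T]$ into gaps $x_1,\dots,x_{K_s+1}$. Within a gap, the age is at least the time since its left end. So $\sum_l((x_l-m)^+)^2\le2A$. At most $T/m$ gaps exceed $m$, and the Cauchy--Schwarz inequality gives $E\sum_l(x_l-m)^+=O(\eta T)$. Consequently,
\begin{align}
E[K_s]\ge\frac Tm(1-O(\eta)),\qquad E\sum_lx_l^2\le mT(1+O(\eta)). \label{eq:gaps}
\end{align}
A node cannot decode more updates than it receives packets. With (\ref{eq:schedule}), this yields
\begin{align}
T-O(\eta T)\le\sum_sE[K_s]\le\sum_v\pi_v\le\sum_jp_j\le T-\gamma\sum_j(p_j-p)^2+\tO(m). \label{eq:chain}
\end{align}
In particular,
\begin{align}
\sum_j|p_j-p|=O(\sqrt\eta\,T),\qquad pN=(1+o(1))T. \label{eq:pj}
\end{align}

Fix a stream. Let $z(t)$ be the distance from $t$ back to the latest time-stamp in $[0,t]$ of an update of this stream that is decoded by time $T$, or back to $0$ if there is none. Let $b(t)=E[z(t)]$. Then $\int_0^Tb\,dt\le\frac12E\sum_lx_l^2$. The function $b$ grows at unit rate and drops at the time-stamps, where we process tied updates in order.

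Just before update $v$, the variable $z$ is a decreasing function of the reception pattern, while decoding $v$ is an increasing event. By Harris's inequality \cite{Harris}, a decreasing and an increasing function of independent bits have nonpositive covariance. So the drop $d$ of $b$ at $v$ satisfies $d\le\pi_vb$. For $\pi_v>0$, the corresponding drop of $mb-b^2/2$ is
\[
md-bd+\frac{d^2}2\le md-\Big(\frac1{\pi_v}-\frac12\Big)d^2\le\frac{m^2}2\cdot\frac{\pi_v}{2-\pi_v}.
\]
Between time-stamps, $mb-b^2/2$ has derivative $m-b$, and it never exceeds $m^2/2$. Hence
\[
mT-\int_0^Tb\,dt\le\frac{m^2}2\Big(1+\sum_v\frac{\pi_v}{2-\pi_v}\Big),
\]
where $v$ ranges over this stream. Summing over the streams and using (\ref{eq:gaps}) gives $\sum_v\pi_v/(2-\pi_v)\ge T-O(\eta T)$. Since $\pi-\pi/(2-\pi)\ge\frac13\min(\pi,1-\pi)$, comparison with (\ref{eq:chain}) shows that $\sum_v\min(\pi_v,1-\pi_v)=O(\eta T)$.

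Call $v$ \emph{likely} if $\pi_v>1/2$, and \emph{unlikely} otherwise. Let $I$ be the number of unlikely updates that are decoded plus the number of likely updates that are not effective. By (\ref{eq:chain}), the expected number of updates that are decoded but not effective is $O(\eta T)$. We conclude that
\begin{align}
E[I]=O(\eta T). \label{eq:I}
\end{align}

\emph{Step 3: Comparison of $R_j$ with $G_j$.} Use windows of length $L=\lceil m^{0.7}\rceil$, and drop the last one if it is incomplete. For a window $W$, let $I_W$ count the unlikely updates decoded in $W$, together with the likely, non-effective updates whose next likely update in the same stream is decoded in $W$. Then $\sum_WI_W\le I$.

Let $j\in W=\{j_0+1,\dots,j_0+L\}$ and $\phi=\phi_j\ge1$. Since $j-\phi+1\ge m>L$, we have $\phi\le j_0$. From each stream we select an update of index at least $\phi$ that is decoded by packet $j$, as follows.
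\begin{enumerate}
\item If such an update was already decoded by packet $j_0$, select it.
\item Otherwise, if the first likely update of index at least $\phi$ exists and is decoded by packet $j$, select it.
\item Otherwise, call the stream \emph{exceptional} and select any such update.
\end{enumerate}
Let $\mathcal U$ be the set of all selected updates, $\mathcal V$ the set selected in case 2, and $\mathcal E$ the set of exceptional streams.

We claim that $|\mathcal E|\le I_W$. For an exceptional stream, all updates of index at least $\phi$ that are decoded by packet $j$ were decoded in $W$. If one of them is unlikely, $I_W$ counts it. Otherwise, consider the first of them. Since case 2 fails, the preceding likely update exists, has index at least $\phi$, and is not decoded by packet $j$. It can never become effective, so $I_W$ counts it.

The payloads $U_{\mathcal U}$ are a function of $Y_j$ and are independent of $Y_{\phi-1}$. So $R_j=H(Y_j|Y_{\phi-1},U_{\mathcal U})$, and
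\begin{align}
\min(R_j,L)\ge H(Y_j|Y_{j_0},U_{\mathcal U})\ge H(Y_j|Y_{j_0},U_{\mathcal V})-|\mathcal E|=\sum_{i=j_0+1}^jB_i\alpha_i-|\mathcal E|, \label{eq:Rj}
\end{align}
where $\alpha_i=H(V_i|Y_{i-1},U_{\mathcal V})\in[0,1]$. Since $U_{\mathcal V}$ is a function of $Y_j$, we have $\alpha_i\ge H(V_i|Y_j)$, and hence $\sum_i(1-B_i)\alpha_i\ge G_j$. The identity $qB_i=p(1-B_i)+(B_i-p)$ now gives
\begin{align}
q\sum_iB_i\alpha_i\ge pG_j+M-d_W,\qquad M=\sum_{i=j_0+1}^j(B_i-p_i)\alpha_i . \label{eq:M}
\end{align}

Given the pattern before the window, $\mathcal V$ is determined by the pair $(\phi,\mathcal E)$. There are at most $Nm^e$ pairs with $|\mathcal E|=e$. For each fixed pair, $M$ is a sum of martingale differences, each confined to an interval of length $1$. By the Azuma--Hoeffding inequality, it is below $-\sqrt{L(e+1)}\log m$ with probability at most $\exp(-2(e+1)\log^2m)$. By a union bound over $j$ and all pairs, we may assume that this never happens. Then (\ref{eq:Rj}) and (\ref{eq:M}) give
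\begin{align}
\min(R_j,L)\ge\frac pqG_j-O\Big(I_W+\sqrt{L(I_W+1)}\log m+d_W\Big). \label{eq:RG}
\end{align}
By (\ref{eq:pj}), (\ref{eq:I}) and the Cauchy--Schwarz inequality, the sum of these error terms over $j$ has expectation $O(L\sqrt\eta\,T\log m)=o(m^{2/3}T)$.

\emph{Step 4: Integration over time.} We integrate (\ref{eq:decomp}). If $\tau_0\le t_i\le T-m$, then $w_i$ appears in it from time $t_i$ until $\phi_j$ exceeds $i$, or until $T$. The former requires $m$ further receptions. So by (\ref{eq:time}), $w_i$ is counted for a time at least $m-\tO(\sqrt m)$.

Since $\phi_j$ is nondecreasing, $R_{j+1}\le R_j+1$. Let $r=\lceil\sqrt m\rceil$. Each packet lies in at most $r$ runs of $r$ consecutive packets, so
\[
\sum_{i:\,\phi_i\ge1}(t_{i+1}-t_i)R_i\ge\sum_{j:\,\phi_{j-r+1}\ge1}\frac{t_{j+1}-t_{j-r+1}}r\big(\min(R_j,L)-r\big)^+ .
\]
By (\ref{eq:schedule}), the fraction is at least $p-\frac1r\sum_{i=j-r+1}^j|p_i-p|-\tO(r^{-1/2})$. By (\ref{eq:pj}), the right side is at least $p\sum_j\min(R_j,L)-o(m^{2/3}T)$, with the same range of $j$. We apply (\ref{eq:RG}). Since $G_j\le L$, including the omitted initial indices costs $O(Lm^{3/2})$ in expectation. Altogether,
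\begin{align}
E\int_0^T\Delta(t)\,dt\ge mT+(1-o(1))\,m\sum_jE[w_j]+\frac{p^2}q\sum_jE[G_j]-o(m^{2/3}T), \label{eq:total}
\end{align}
where the sums run over the complete windows.

Fix $\beta>0$ and put $\eps=(1+\beta)p(q/m)^{1/3}$, so that $p^2\sigma^2/\eps^3=m/(1+\beta)^3$. Multiply (\ref{eq:key}) by $p^2L$ and sum over the windows. The errors add up to $o(m^{2/3}T)$, by (\ref{eq:pj}) and because $\eps^{-3}L^{-1/2}=O(m^{0.65})$. Thus, for large $m$, the two sums in (\ref{eq:total}) contribute at least
\[
(N-L)\frac{3p^2\sigma^2}{2\eps^2}-o(m^{2/3}T)=\frac{3q^{1/3}m^{2/3}}{2(1+\beta)^2}\,T-o(m^{2/3}T).
\]
Since $\beta$ is arbitrary, the lemma follows.
\end{Proof}

We can now prove the main result by reducing adaptive policies to schedules.

\begin{theorem}\label{thm:main}
(a) Fix $n$, and suppose that the maximizer defining $C_n$ in (\ref{eq:C}) is unique. As $m\to\infty$,
\begin{align}
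\Delta^{\rm a}_{m,n}=\frac1{C_n}\Big(m+\frac32(1-p_n)^{1/3}m^{2/3}\Big)+o(m^{2/3}).
\end{align}
(b) As $m\to\infty$, both $\liminf_{n\to\infty}\Delta^*_{m,n}$ and $\limsup_{n\to\infty}\Delta^*_{m,n}$ are
\begin{align}
\frac1{C_\infty}\Big(m+\frac32(1-p_\infty)^{1/3}m^{2/3}\Big)+o(m^{2/3}).
\end{align}
\end{theorem}
\begin{Proof}
Theorem~\ref{thm:ach} gives the upper bounds. For the lower bounds, let $(C,p)$ be $(C_n,k_n/n)$ in (a) and $(C_\infty,p_\infty)$ in (b). Cut time into blocks of length $T=m^2/C$. At the start of a block, reveal all earlier payloads to the nodes and reset their ages to zero. This can only lower the age, and it makes any packet already in service useless. We treat the revealed payloads as constants.

It suffices to bound the expected average age in one block. Truncate the last packet at the end of the block. Packets that last less than $c$ deliver nothing. Let the others have start times $t_j$ and durations $\tau_j$, for $j\le N\le T/c$.

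(a) Let $K_j$ be the number of nodes that receive packet $j$. Condition on the acknowledgment times and on the randomness of the source. This fixes the timing and the code. By symmetry, a given node then receives the packets independently, with probabilities $K_j/n$. Uniqueness of the maximizer gives a $\gamma>0$ with $Cy_k\ge k/n+\gamma(k/n-p)^2$ for $0\le k\le n$.

It remains to verify (\ref{eq:schedule}). Let $K(x)$ be the number of acknowledgments after a packet has been in service for a time $x\ge c$. While $K(x)<n$, the process $y_{K(x)}$ jumps by $1/(\lambda(n-K(x)))$ at rate $\lambda(n-K(x))$. So $y_{K(x)}-\min(x,X_{n:n})$ is a martingale that starts from zero. By optional stopping, its value $\zeta_j$ at the end of packet $j$ has conditional mean zero given the earlier packets. Also $y_{K_j}-\tau_j\le\zeta_j\le y_n$, and $\zeta_j$ has a bounded conditional second moment. Hence the conditional mean of $e^{\theta\zeta_j}$ is $e^{O(\theta^2)}$ for $0\le\theta\le1$. Set $\zeta_j=0$ for $j>N$. Markov's inequality with $\theta=(j-i)^{-1/2}$ gives
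\[
\Pr\Big[\sum_{l=i}^{j-1}\zeta_l>\sqrt{j-i}\,\log^2m\Big]=O\big(e^{-\log^2m}\big).
\]
Thus (\ref{eq:schedule}) holds except with probability $O(m^4e^{-\log^2m})$, and Lemma~\ref{lem:schedule} gives the bound.

(b) Put $p_j=F(\tau_j)$, so that $\tau_j=\delta(p_j)$. The function $C\delta(x)-x$ has minimum $0$ at $x=p$, and its second derivative is at least $C/\lambda$. So (\ref{eq:schedule}) holds on every sample path with $\gamma=C/(2\lambda)$.

Draw in advance, for each node, the vector of its delays for the first $\lfloor T/c\rfloor$ packets that last at least $c$. These $n$ vectors are i.i.d., and their dimension does not depend on $n$. For given durations, each reception pattern corresponds to an axis-parallel box of delay vectors. By the multivariate Glivenko--Cantelli theorem, the empirical frequencies of all such boxes converge uniformly to their probabilities as $n\to\infty$. Hence the total variation distance between the empirical law of the nodes' patterns and the product Bernoulli$(p_j)$ law tends to zero, uniformly over all choices of the durations.

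For the realized timing and code, the average age with delivery at the times $t_j$ is a function of the pattern, and it is bounded by $T$. Its average over the nodes therefore differs from the expectation in Lemma~\ref{lem:schedule} by an amount whose mean vanishes as $n\to\infty$, uniformly over policies. The lemma holds for every timing and code, so the bound follows.
\end{Proof}

For $(\lambda,c)=(1,1)$, the parameters of the numerical example in \cite{Source}, we have $p_\infty\approx0.682$. The two terms in Theorem~\ref{thm:main}(b) are then approximately $3.15\,m+3.22\,m^{2/3}$, whereas uncoded policies need $(1+o(1))\,m\log m$ in the same limit.

We remark that Theorem~\ref{thm:main} does not determine $\Delta^*_{m,n}$ at a fixed $n\ge2$, where the source may adapt its code to the losses of individual nodes. It also does not give the second-order constant for the weighted sum of the stream ages used in \cite{Source}. That metric rewards updates decoded out of order, which the decomposition (\ref{eq:decomp}) does not account for.

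\end{document}
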